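# The capacity of Boolean function computation via discrete memoryless multiple-access channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Boolean function computation problem of Zhu and Frey, a receiver evaluates a function of an $m$-bit message after $n$ channel uses. The transmitter knows only that the function has Hamming weight at most $S$. We let the message be divided among a fixed number $k$ of transmitters, which randomize independently and share a discrete memoryless multiple-access channel. We prove a single-letter lower bound on the blocklength needed for small error probabilities, and construct codes that meet it to first order.

For an evenly divided message with $\log m\ll\log S\ll m$, the computation capacity is the largest value of $\min_\ell I(X_\ell;Y\mid X_{\{\ell\}^c},T)$ over inputs that are independent given a time-sharing variable $T$. Each transmitter thus performs as if the receiver knew all other inputs.

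Two examples show where the point-to-point results stop extending. Codes built on top of a transmission code can lose a factor of exactly $k$. The strong converse fails for the two-transmitter OR channel.

## I. Introduction

Suppose that two sensors share a wire to a diagnostic unit. The unit holds a catalogue of $S$ faulty pairs of readings and must decide whether the current pair is listed. The sensors do not know the catalogue. One possible catalogue is

$$f_1(i_1,i_2)=1\iff i_1\in A\text{ and }i_2=0,\qquad |A|=S,$$

and another is its mirror image $f_2$. Catalogues of the first kind force the first sensor to supply about $\log S$ bits, and those of the second kind force the same on the second sensor. Decoding both reports therefore costs $2\log S$ bits, although no catalogue has more than $S$ entries. We ask whether the two reports can occupy the same channel uses.

With one transmitter, this is the Boolean function computation (BFC) problem of Zhu and Frey [1]. It contains identification via channels [2] and Ahlswede's $K$-identification [3]. For a channel of capacity $C$ and weights $S\le 2^{\gamma m}$ with $\gamma<1$, it is shown in [1] that $mS^2\lesssim 2^{nC}$ is sufficient and $mS\lesssim 2^{nC}$ is necessary. The codes of [1], like the Reed–Solomon constructions of He, Yu and Zhu [4], run on top of a transmission code. The converse of [1] is strong: it holds whenever the two error probabilities sum to less than one.

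For one transmitter, the gap between these bounds can be closed by combining a transmission code with the one-probe membership scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh [5]. Our theorems include this case, but we do not claim it as new. Our subject is $k\ge2$.

Several related multiple-access problems have been studied. Identification, the case $S=1$, was treated by Ahlswede [3] and Steinberg [6]. Deterministic identification and its relation to function computation appear in [7], [8]. Nazer and Gastpar [9] obtain gains when a function known to the transmitters matches the algebraic structure of the channel. Karamchandani, Niesen and Diggavi [10] show that separation is essentially optimal for most pairs of a function and a channel. Our conditions resemble those for sending correlated sources of known distribution [11]. Here, however, one set of encoders must serve every catalogue and every message.

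The work closest to our construction is the universal Slepian–Wolf coding of Zimand [12] and of Bauwens and Zimand [13]. Their transmitters have separate noiseless links of prescribed lengths, so the division of the rate is fixed in advance. In the example above, the right division depends on a catalogue that only the receiver knows.

Our main contribution is to show that the conditions

$$\min\Big\{\log S,\sum_{\ell\in J}m_\ell\Big\}+\sum_{\ell\in J}\log m_\ell\ \le\ nI(X_J;Y\mid X_{J^c},T)\qquad\text{for all nonempty }J$$

characterize computation with vanishing error, up to an arbitrarily small multiple of $n$. Here $m_\ell$ is the message length of transmitter $\ell$, and $J$ ranges over sets of transmitters. The result holds for every memoryless channel with finite alphabets and requires no algebraic structure.

The code uses repeated randomness extraction, an idea from [14], followed by fingerprinting as in [12], [13]. Its key property is that each block of channel uses serves whichever transmitters the receiver is still uncertain about. The converse combines Fano's inequality with the resolvability method of [15], [6], applied conditionally on the messages.

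Logarithms are to base $2$, and $h_2$ is the binary entropy function. We write $[\![k]\!]=\{1,\dots,k\}$. For $J\subseteq[\![k]\!]$, the subtuple of $x$ indexed by $J$ is $x_J$.

## II. Problem formulation, auxiliary results, and examples

Fix $k\ge1$ and a memoryless channel $W(y|x_1,\dots,x_k)$ with finite alphabets $\mathcal X_1,\dots,\mathcal X_k,\mathcal Y$. Transmitter $\ell$ holds $i_\ell\in\{0,1\}^{m_\ell}$, where $m_\ell\ge1$. Put $\mathbf m=(m_1,\dots,m_k)$, $m_J=\sum_{\ell\in J}m_\ell$ and $m=m_{[\![k]\!]}$. The message is $i=(i_1,\dots,i_k)\in\{0,1\}^m$. There is no feedback and no common randomness.

**Definition 1 (Distributed BFC code).** Let $\mathcal F$ be a set of Boolean functions on $\{0,1\}^m$. An $(n,\mathbf m,\mathcal F,\lambda_1,\lambda_2)$ code assigns a distribution $Q_{\ell,i_\ell}$ on $\mathcal X_\ell^n$ to each $\ell$ and $i_\ell$, and a set $D_f\subseteq\mathcal Y^n$ to each $f\in\mathcal F$. The output distributions

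$$\mu_i(y)=\sum_x W^n(y|x)\prod_{\ell}Q_{\ell,i_\ell}(x_\ell)$$

must satisfy $\mu_i(D_f^c)\le\lambda_1$ whenever $f(i)=1$, and $\mu_i(D_f)\le\lambda_2$ whenever $f(i)=0$.

Following [1], $\mathcal F_m^{\mathrm W}(S)$ and $\mathcal F_m^{\mathrm W}(\le S)$ are the classes of functions with $|f^{-1}[1]|=S$ and $|f^{-1}[1]|\le S$, respectively.

**Definition 2 (Computation capacity).** Divide the message evenly, so that $|m_\ell-m/k|<1$. A rate $R>0$ is achievable for $\{\mathcal F_m\}_m$ with rate function $L$ if the following holds. For all $\lambda_1,\lambda_2>0$, all $\eta\in(0,R)$ and all large $n$, there is an $(n,\mathbf m,\mathcal F_m,\lambda_1,\lambda_2)$ code with $m\ge L(R-\eta,n)$. The capacity $C_{\mathrm{BFC}}$ is the supremum of the achievable rates, or zero if there are none.

### A. Section weights and mutual informations

For a set $F$ of $k$-tuples and nonempty $J$, define the *section weight*

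$$w_J(F)=\max_{z_{J^c}}\big|\{z_J:(z_J,z_{J^c})\in F\}\big|.$$

Put $w_J(f)=w_J(f^{-1}[1])$ and $w_J(\mathcal F)=\max\{1,\max_{f\in\mathcal F}w_J(f)\}$. For $1\le S\le 2^m$, both Hamming weight classes have $w_J=\min\{S,2^{m_J}\}$.

Let $\mathcal P$ be the set of distributions $P=P_T\prod_\ell P_{X_\ell|T}$ with $T$ finite, and put

$$I_J(P)=I(X_J;Y\mid X_{J^c},T).$$

The vectors $(I_J(P))_J$ form the convex hull of a compact set, so the maxima over $\mathcal P$ below are attained. Also, $I_J(P)$ is nondecreasing in $J$.

We will use the following *time-division fact*. For each $\ell$, the other inputs can be frozen at letters for which the channel from $X_\ell$ to $Y$ has capacity at least $I_{\{\ell\}}(P)$. This holds because $I_{\{\ell\}}(P)$ is an average of mutual informations of such channels.

### B. Digests and extractors

Throughout, $\epsilon$ is a negative integer power of two. The next lemma is a variant of the scheme in [5] that returns the element itself instead of a membership bit.

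**Lemma 1 (Digests).** For all $m,S\ge1$ there is a randomized map from $\{0,1\}^m$ to binary strings of a fixed length at most $\log S+\log m+c_\epsilon$, where $c_\epsilon$ depends only on $\epsilon$. We call its output the *digest*. For every $A\subseteq\{0,1\}^m$ with $|A|\le S$, there is a map $g_A$ from such strings to $A\cup\{\perp\}$ with two properties:

- Each $i\in A$ has at most $6m/\epsilon$ preimages under $g_A$.
- For each $i\in\{0,1\}^m$, with probability at least $1-2\epsilon$, the map $g_A$ sends the digest of $i$ to $i$ if $i\in A$, and to $\perp$ otherwise.

We also need a standard consequence of the existence of strong extractors; see [16, Ch. 6].

**Lemma 2 (Extraction from dependent sources).** For all $u,v\ge1$ there is a map

$$\mathrm{Ext}:\{0,1\}^u\times\{0,1\}^{\lceil\log(u/\epsilon^2)\rceil}\to\{0,1\}^v$$

with the following property. Let $Z_\ell$, $\ell\in J\subseteq[\![k]\!]$, be arbitrarily dependent random strings with $\max_z\Pr(Z_\ell=z)\le\epsilon^32^{-kv}$. Let the seeds $s_\ell$ be uniform, and independent of each other and of $Z_J$. Then $(s_\ell,\mathrm{Ext}(Z_\ell,s_\ell))_{\ell\in J}$ is within total variation distance $2k\epsilon$ of uniform.

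Both lemmas are proved in the Appendix.

### C. Examples

**Example 1 (Noisy modulo-2 adder).** Let $Y=X_1\oplus\dots\oplus X_k\oplus N$ with $N\sim\mathrm{Bernoulli}(p)$ and $p<1/2$. Put $C=1-h_2(p)$. Then $I_J(P)\le C$ for all $P$ and $J$, and uniform inputs give equality for every nonempty $J$.

**Example 2 (OR channel).** Let $Y=X_1\vee\dots\vee X_k$. Then $I_{[\![k]\!]}(P)\le1$ for all $P$. For $k\ge2$, independent $\mathrm{Bernoulli}(1/k)$ inputs give

$$I_{\{\ell\}}=(1-1/k)^{k-1}h_2(1/k)\ge\frac{\log k}{ek}.$$

## III. Main results

For a nondecreasing unbounded function $S$, write $S^{-1}(y)=\max\{m:S(m)\le y\}$.

**Theorem 1 (Computation capacity).** Let $S(m)$ be a nondecreasing integer sequence with $1\le S(m)\le2^{m-1}$, and let the message be divided evenly. The capacity for $\{\mathcal F_m^{\mathrm W}(S(m))\}_m$ is as follows.

- *(Small weight.)* If $\log S(m)/\log m\to a\in[0,\infty)$, then with $L(R,n)=2^{nR}$,
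$$C_{\mathrm{BFC}}=\max_{P\in\mathcal P}\min_{J\ne\emptyset}\frac{I_J(P)}{a+|J|}.$$

- *(Medium weight.)* If $\log S(m)/\log m\to\infty$ and $\log S(m)/m\to0$, then with $L(R,n)=S^{-1}(2^{nR})$,
$$C_{\mathrm{BFC}}=C_0:=\max_{P\in\mathcal P}\min_{\ell}I_{\{\ell\}}(P).$$

- *(Exponential weight.)* If $\log S(m)/m\to\gamma\in(0,1]$, then with $L(R,n)=nR$,
$$C_{\mathrm{BFC}}=\max_{P\in\mathcal P}\min_{J\ne\emptyset}\frac{I_J(P)}{\min\{\gamma,|J|/k\}}.$$

These formulas also hold for $\{\mathcal F_m^{\mathrm W}(\le S(m))\}_m$, for which $S(m)$ may be as large as $2^m$.

The next two propositions concern the two features of [1] singled out in the introduction.

Call a code with $\lambda_1=\lambda_2=\lambda$ *separated* if it has the following form. Transmitter $\ell$ maps its message to a random index $V_\ell$ in a finite set. It then draws its channel input from a distribution that depends only on $V_\ell$. Every tuple of indices can be decoded from the channel output with error probability at most $\lambda$. For $k=1$, the construction in [1] has this form.

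**Proposition 1 (The cost of separation).** In the medium-weight case of Theorem 1, the capacity restricted to separated codes lies between $C_0/k$ and

$$C_{\mathrm{sym}}:=\max_{P\in\mathcal P}\min_{J\neq\emptyset}\frac{I_J(P)}{|J|}.$$

Separation therefore loses a factor of exactly $k$ in Example 1, and a factor of at least $(\log k)/e$ in Example 2.

**Proposition 2 (Failure of the strong converse).** Consider the OR channel with $k=2$ in the medium-weight case of Theorem 1. Then $C_{\mathrm{BFC}}\le3\sqrt3/8<0.65$. However, let $0<R<2/3$, $\lambda_1>3/4$ and $\lambda_2>0$. For all large $n$, there is an $(n,\mathbf m,\mathcal F_m^{\mathrm W}(\le S(m)),\lambda_1,\lambda_2)$ code with $m=S^{-1}(2^{nR})$.

Theorem 1 follows from two bounds that allow arbitrary message lengths and weights.

**Theorem 2 (Achievability).** Fix $P\in\mathcal P$ and $\eta,\lambda>0$. There is $n_0$ such that, for all $n\ge n_0$, all $\mathbf m$ and all classes $\mathcal F$ satisfying

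$$\log w_J(\mathcal F)+\sum_{\ell\in J}\log m_\ell\le n(I_J(P)-\eta)\qquad\text{for all }J\ne\emptyset,\tag{1}$$

an $(n,\mathbf m,\mathcal F,\lambda,\lambda)$ code exists.

**Theorem 3 (Converse).** For every $\eta>0$ there are $\lambda>0$ and $n_0$ with the following property. Let $\mathcal F$ be $\mathcal F_m^{\mathrm W}(S)$ with $1\le S\le2^{m-1}$, or $\mathcal F_m^{\mathrm W}(\le S)$ with $1\le S\le2^m$. If $n\ge n_0$ and an $(n,\mathbf m,\mathcal F,\lambda,\lambda)$ code exists, then some $P\in\mathcal P$ satisfies

$$\min\{\log S,m_J\}+\sum_{\ell\in J}\log m_\ell\le n(I_J(P)+\eta)\qquad\text{for all }J\ne\emptyset.\tag{2}$$

Table I evaluates Theorem 1 for Example 1.

| Weight | Rate function | Bounds in [1], $k=1$ | Capacity, any $k$ |
|---|---|---|---|
| $\log S/\log m\to a$ | $2^{nR}$ | $[\frac C{1+2a},\frac C{1+a}]$ | $\frac C{k+a}$ |
| $\log m\ll\log S\ll m$ | $S^{-1}(2^{nR})$ | $[\frac C2,C]$ | $C$ |
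| $S\approx2^{\gamma m}$ | $nR$ | $[\max\{C,\frac C{2\gamma}\},\frac C\gamma]$ | $\frac C\gamma$ |

*Table I. The noisy modulo-2 adder. In the last two rows, dividing the message among $k$ transmitters costs nothing.*

We add three remarks.

- For $S=1$, condition (2) places the rates $\frac1n\log m_\ell$ in the ordinary capacity region, in agreement with [3], [6]. For $S=2^m$, it places the rates $m_\ell/n$ in that region.
- The converse in [1] forms an identification code by mixing the encoders over $f^{-1}[1]$. For $k\ge2$ such a mixture makes the inputs dependent, so we use a different argument.
- By Proposition 2, the small-error assumption in Theorem 3 cannot be weakened to $\lambda_1+\lambda_2<1$.

### A. Proof of Theorem 1 and Proposition 2

*Proof of Theorem 1.* As $m\to\infty$, the left side of (2) is $(c_J+o(1))\varphi(m)$. In the three cases, respectively,

$$(\varphi(m),c_J)=(\log m,\ a+|J|),\qquad(\log S(m),\ 1),\qquad(m,\ \min\{\gamma,|J|/k\}).$$

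In each case the claimed capacity equals $C^*=\max_P\min_JI_J(P)/c_J$. In the medium case this uses the monotonicity of $I_J$.

Let $0<R<C^*$ and $m=\lceil L(R,n)\rceil$. Then $m\to\infty$ and $\varphi(m)\le nR+1$. Hence (1) holds for a maximizing $P$, some $\eta>0$ and all large $n$. Theorem 2 gives $C_{\mathrm{BFC}}\ge C^*$.

Conversely, let $R>0$, and suppose that for every error bound there are codes with $m\ge L(R,n)$ for all large $n$. Take a large integer $m^*$ and put $n=\lceil\varphi(m^*)/R\rceil$. Then $m\ge L(R,n)\ge m^*$, so $\varphi(m)>(n-1)R$. Theorem 3 gives a distribution $P$ with

$$(c_J+o(1))(n-1)R\le n(I_J(P)+\eta)\qquad\text{for all }J\neq\emptyset.$$

Letting $m^*\to\infty$ and then $\eta\to0$ yields $R\le C^*$. ∎

*Proof of Proposition 2.* For independent inputs, write $\Pr(X_\ell=1)=\sin^2\alpha_\ell$ with $\alpha_\ell\in[0,\pi/2]$, and let $\beta=\alpha_1+\alpha_2$. The inequality $h_2(p)\le2\sqrt{p(1-p)}$ gives

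$$\begin{aligned}
I_{\{1\}}+I_{\{2\}}&=\cos^2\!\alpha_2\,h_2(\sin^2\!\alpha_1)+\cos^2\!\alpha_1\,h_2(\sin^2\!\alpha_2)\\
&\le2\cos\alpha_1\cos\alpha_2\sin\beta\le(1+\cos\beta)\sin\beta\le\tfrac{3\sqrt3}4 .
\end{aligned}$$

Averaging over $T$ preserves this bound, so $C_0\le3\sqrt3/8$.

For $j=1,2$, let $\mathcal G_j$ consist of the functions of weight at most $S$ with $w_{\{j\}}\le\sqrt S$. Given $f$ of weight at most $S$, call $i_1$ *heavy* if $f(i_1,\cdot)$ has more than $\sqrt S$ ones. Let $f_1$ keep the ones of $f$ with heavy $i_1$, and let $f_2$ keep the others. There are at most $\sqrt S$ heavy values. Hence $f=f_1\vee f_2$ with $f_j\in\mathcal G_j$.

Give transmitter $j$ one third of the time and the other transmitter two thirds. The resulting single-transmitter informations are $1/3$ and $2/3$, and $I_{\{1,2\}}=1$. We have $\log S\le nR$ and $\log m=o(n)$. For large $n$, Theorem 2 therefore gives a code of length $n-2$ for each $\mathcal G_j$, with any prescribed error $\lambda>0$.

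Each transmitter now picks $j\in\{1,2\}$ uniformly. It announces its choice in one channel use while the other sends $0$, and then uses its encoder for $\mathcal G_j$. The receiver outputs $1$ if both announce the same $j$ and the decoder for $f_j$ outputs $1$. The false positive probability is at most $\lambda$. The false negative probability is at most $1-(1-\lambda)/4$. ∎

Proposition 1 uses part of the converse argument and is proved in Section IV-C.

## IV. Proof of Theorem 2 and Theorem 3

### A. Proof of achievability

The code has three parts. Each transmitter first replaces its message by a digest of $O(n)$ bits. A fixed number of channel blocks then reduces the receiver's candidates to a short list. Finally, short fingerprints allow the receiver to check that list. We begin with the second part.

Write $I_J=I_J(P)$ and fix $\delta>0$. Approximate $P_T$ by a rational distribution and each $P_{X_\ell|T}$ by dyadic ones. This gives an integer $q\geq 1$ and maps $\phi_{\ell,j}:\{0,1\}^q\to\mathcal X_\ell$, periodic in $j\ge1$, such that

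$$\frac1b\sum_{j=1}^bI_J(P^{(j)})\ge I_J-\delta\qquad\text{for all }J\text{ and all large }b.\tag{3}$$

Here $P^{(j)}$ is the product distribution obtained by applying $\phi_{1,j},\dots,\phi_{k,j}$ to independent uniform strings.

**Construction of one block.** Suppose that transmitter $\ell$ holds $z_\ell\in\{0,1\}^u$. Take the extractor of Lemma 2 with $v=qb$, and view its output as $b$ strings of $q$ bits.

The transmitter draws an extractor seed $s_\ell$. Independently, it draws strings $d_{\ell,1},\dots,d_{\ell,b}\in\{0,1\}^q$ that are uniform and pairwise independent. These need only $O(\log b)$ random bits: evaluate a random affine map at $b$ distinct points of a binary field of size at least $\max\{b,2^q\}$, and keep $q$ bits of each value. The transmitter sends

$$X_{\ell,j}=\phi_{\ell,j}\big(\mathrm{Ext}(z_\ell,s_\ell)_j\oplus d_{\ell,j}\big),\qquad j=1,\dots,b.$$

Let $\sigma$ collect the random bits of all transmitters, and let $Y\in\mathcal Y^b$ be the channel output. We call $O=(\sigma,Y)$ the *observation*. The bits $\sigma$ will be delivered separately. Put

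$$\theta=\epsilon^42^{-kqb}.$$

**Lemma 3 (Progress in one block).** For all large $b$, the following holds for every $u$ and every nonempty $J$. Fix $z_{J^c}$, and let $Z_J$ have any distribution $\nu$, with marginals $\nu_\ell$ and posterior $\nu(\cdot|O)$. Then

$$\Pr\Big(\nu_\ell(Z_\ell)\le\theta\text{ for all }\ell\in J,\ \text{ and }\ \nu(Z_J|O)<2^{b(I_J-3\delta)}\nu(Z_J)\Big)\le(2k+2)\epsilon.$$

*Proof.* Let $G$ be the event that $\nu_\ell(Z_\ell)\le\theta$ for all $\ell\in J$. We may assume $\Pr(G)\ge\epsilon$. Given $G$, every value of $Z_\ell$, $\ell\in J$, has probability at most $\theta/\epsilon=\epsilon^32^{-kqb}$. Conditioning on $G$ does not affect $\sigma$.

Let $\Pi(y|\sigma)$ be the law of $Y$ given $\sigma$, without conditioning on $G$. By Bayes' rule, the second event in the lemma is

$$E=\{W^b(Y|X)<2^{b(I_J-3\delta)}\Pi(Y|\sigma)\}.$$

We keep the function $\Pi$ fixed, so that $E$ is a set of triples $(\sigma,X,Y)$.

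Consider an ideal experiment in which the extractor outputs of the transmitters in $J$ are replaced by independent uniform strings. Lemma 2 gives

$$\Pr(E\mid G)\le\Pr\nolimits_{\rm ideal}(E)+2k\epsilon.$$

In the ideal experiment, $X_J$ has independent letters and is independent of $\sigma$, while $X_{J^c}$ is a function of $\sigma$. The law of $Y$ given $\sigma$ is therefore

$$\tilde\Pi(y|\sigma)=\prod_{j=1}^bP^{(j)}(y_j|x_{J^c,j}),$$

where each factor is the conditional output law under the input distribution $P^{(j)}$.

The input-output pairs at the $b$ positions are pairwise independent, and the $j$th has input law $P^{(j)}$. Thus $\log\big(W^b(Y|X)/\tilde\Pi(Y|\sigma)\big)$ is a sum of $b$ pairwise independent terms. Their means are $I_J(P^{(j)})$, and their variances are bounded by periodicity. By (3) and Chebyshev's inequality, the sum is below $b(I_J-2\delta)$ with probability $O(1/b)$.

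By Markov's inequality, $\Pi(Y|\sigma)>2^{b\delta}\tilde\Pi(Y|\sigma)$ has ideal probability at most $2^{-b\delta}$. If neither exception occurs, then $E$ does not occur. Hence $\Pr_{\rm ideal}(E)\le2\epsilon$ for large $b$. ∎

Now send the same strings $z_1,\dots,z_k$ in $B$ blocks, with fresh random bits in each block. Write $O^t$ for the first $t$ observations, and put

$$\epsilon'=2^k\big(1+B(3k+2)\big)\epsilon,\qquad N=(1+ku)(\epsilon\theta)^{-k}.$$

**Lemma 4 (List decoding of every sparse set).** Let $b$ be as in Lemma 3. Suppose that $F\subseteq(\{0,1\}^u)^k$ satisfies

$$w_J(F)\le\epsilon\,2^{Bb(I_J-3\delta)}\qquad\text{for all }J\ne\emptyset.\tag{4}$$

Then there is a list decoder $\Lambda(O^B)\subseteq F$, always of size at most $N$, such that for every $z\in F$,

$$\Pr\big(z\notin\Lambda(O^B)\mid z\text{ is sent}\big)\le2\epsilon'.$$

*Proof.* Let $Z$ be uniform on any nonempty $F'\subseteq F$. Write $p(\cdot|\cdot)$ for the resulting conditional probabilities. For nonempty $J$, $\ell\in J$ and $t\in[\![B]\!]$, consider three kinds of events.

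(a) $p(Z_J|Z_{J^c})\le\epsilon/w_J(F)$.

(b) $p(Z_\ell|Z_{J^c},O^B)\le\epsilon\,p(Z_\ell|Z_{J^c},O^{t-1})$.

(c) $p(Z_{\ell'}|Z_{J^c},O^{t-1})\le\theta$ for all $\ell'\in J$, and
$$p(Z_J|Z_{J^c},O^t)<2^{b(I_J-3\delta)}p(Z_J|Z_{J^c},O^{t-1}).$$

An event (a) has probability at most $\epsilon$, since $Z_J$ has at most $w_J(F)$ possible values given $Z_{J^c}$. An event (b) also has probability at most $\epsilon$: condition on $(Z_{J^c},O^B)$ and sum the inequality over the values of $Z_\ell$ that satisfy it. An event (c) has probability at most $(2k+2)\epsilon$, by Lemma 3 applied conditionally on $(Z_{J^c},O^{t-1})$. The union of all these events has probability at most $\epsilon'$.

Suppose that none of them occurs. We claim that every nonempty $J$ contains an index $\ell$ with

$$p(Z_\ell|Z_{J^c},O^B)>\epsilon\theta.\tag{5}$$

Suppose that some $J$ contains no such index. Since (b) does not occur, $p(Z_\ell|Z_{J^c},O^{t-1})<\theta$ for all $\ell\in J$ and all $t$. Since (c) does not occur, every block multiplies the posterior probability of $Z_J$ by at least $2^{b(I_J-3\delta)}$. Since (a) does not occur, (4) gives

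$$p(Z_J|Z_{J^c},O^B)>2^{Bb(I_J-3\delta)}\frac{\epsilon}{w_J(F)}\ge1.$$

This contradiction proves the claim.

Apply (5) with $J=[\![k]\!]$, remove the index it supplies, and repeat until $J$ is empty. The chain rule gives $p(Z|O^B)>(\epsilon\theta)^k$. Consequently the list

$$\{z\in F':p(z|O^B)>(\epsilon\theta)^k\}$$

contains $Z$ with probability at least $1-\epsilon'$. It has at most $(\epsilon\theta)^{-k}$ elements. We take it to be empty on observations of probability zero.

By Markov's inequality, this list has error probability at most $2\epsilon'$ for at least half of the elements of $F'$. Start from $F'=F$, remove those elements, and repeat with the rest. There are at most $1+ku$ rounds. Let $\Lambda$ be the union of their lists. ∎

*Proof of Theorem 2.* We may assume $I_J\ge\eta$ for all nonempty $J$, since otherwise (1) cannot hold. Choose the constants in the following order.

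1. Take $\delta\in(0,1/2)$ with $(1-2\delta)(I_J-3\delta)\ge I_J-\eta/2$ for all nonempty $J$.
2. Take $q$ and the maps $\phi_{\ell,j}$ as in (3).
3. Take an integer $B\ge9k^3q/(\delta\eta)$.
4. Take $\epsilon$ with $(3k+1)\epsilon+2\epsilon'\le\lambda$.

Put $b=\lfloor(1-\delta)n/B\rfloor$ and $S=w_{[\![k]\!]}(\mathcal F)$.

*Encoder.* Transmitter $\ell$ draws a digest $z_\ell$ of $i_\ell$, using Lemma 1 with parameters $m_\ell$ and $S$. By (1) with $J=[\![k]\!]$, all digests can be padded to the length $u=\lceil n\log|\mathcal Y|+c_\epsilon\rceil$. They are sent in $B$ blocks as above. Note that $\log N=k^2qb+O(\log n)$.

Next, transmitter $\ell$ regards the bits of $z_\ell$ as the coefficients of a polynomial over the field of size $2^\tau$, where $\tau=\lceil\log(uN/\epsilon)\rceil$. It draws a fresh uniform field element $\alpha_\ell$ and forms the fingerprint $(\alpha_\ell,z_\ell(\alpha_\ell))$. For large $n$, its fingerprint and its random bits from the $B$ blocks have total length

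$$2k^2qb+O(\log n)\le\frac{3k^2qn}{B}\le\frac{\delta\eta n}{3k}.$$

Each transmitter sends these bits in its own slot of $\lfloor\delta n/k\rfloor$ channel uses. By the time-division fact, a channel of capacity at least $\eta$ is available in that slot. An ordinary transmission code therefore delivers the bits with maximal error at most $\epsilon$. The total number of channel uses is at most $n$.

*Decoder.* Given $f$, let $A_\ell$ be the projection of $f^{-1}[1]$ onto the message of transmitter $\ell$. Then $|A_\ell|\le S$. Let $F$ be the set of padded digest tuples $z$ with

$$\big(g_{A_1}(z_1),\dots,g_{A_k}(z_k)\big)\in f^{-1}[1].$$

Lemma 1 and (1) give

$$w_J(F)\le w_J(f)\prod_{\ell\in J}\frac{6m_\ell}\epsilon\le(6/\epsilon)^k\,2^{n(I_J-\eta)}.$$

For large $n$ we have $Bb\ge(1-2\delta)n$, so (4) holds by the choice of $\delta$. The receiver decodes the slots and forms the list $\Lambda(O^B)$ of Lemma 4. It outputs $1$ if some listed tuple agrees with all $k$ fingerprints.

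*Error probability.* Fix $i$ and $f$. By Lemma 1, the equivalence $z\in F\iff f(i)=1$ fails with probability at most $2k\epsilon$. Some slot is decoded wrongly with probability at most $k\epsilon$. It remains to consider a receiver that is given the true contents of the slots.

If $z\in F$, then $z$ is listed, and hence accepted, with probability at least $1-2\epsilon'$. If $z\notin F$, then every listed tuple differs from $z$ in some component. The points $\alpha_\ell$ are independent of $z$ and of the list. Each listed tuple therefore passes the test with probability at most $u2^{-\tau}\le\epsilon/N$.

Both error probabilities are thus at most $(3k+1)\epsilon+2\epsilon'\le\lambda$. None of the lower bounds on $n$ depended on $\mathbf m$ or $\mathcal F$. ∎

### B. Proof of the converse

Fix an $(n,\mathbf m,\mathcal F,\lambda,\lambda)$ code for one of the classes in Theorem 3. We use two properties of these classes.

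- If $A\subseteq K\subseteq\{0,1\}^m$ and $|K|\le S$, then some $f\in\mathcal F$ has $f^{-1}[1]\cap K=A$. For exact weight $S$, add ones outside $K$, which is possible because $2^m-|K|\ge S$.
- Any two distinct messages receive different values from some $f\in\mathcal F$.

Let $M=(M_1,\dots,M_k)$ be a uniform message. In this subsection, $X_\ell$ and $Y$ denote entire sequences of length $n$. The pairs $(M_\ell,X_\ell)$ are independent across transmitters.

Let $P\in\mathcal P$ be the joint law of a uniform time index $T$ and the input letters at that time. Memorylessness and independence give

$$\begin{aligned}
nI_J(P)&\ge I(X_J;Y|X_{J^c})\\
&=I(M_J;Y|X_{J^c},M_{J^c})+I(X_J;Y|X_{J^c},M)\\
&\ge I(M_J;Y|M_{J^c})+I(X_J;Y|X_{J^c},M).
\end{aligned}\tag{6}$$

The first term on the right measures information about the messages. The second measures information about the encoders' private randomness. They account for the two terms on the left of (2).

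**Lemma 5 (Information about the messages).** For every nonempty $J$,

$$I(M_J;Y|M_{J^c})\ge(1-4\lambda)\min\{\log S,m_J\}-1.$$

*Proof.* Fix $i_{J^c}$, and let $K$ be any set of $\min\{S,2^{m_J}\}$ messages with these components. For each $A\subseteq K$, let $D_A$ be the decoding set of a function whose ones in $K$ are exactly $A$. For $i\in K$, let $\rho(y,i)$ be the fraction of sets $A$ with $\mathbf 1_{y\in D_A}\ne\mathbf 1_{i\in A}$.

Under $\mu_i$, the mean of $\rho(Y,i)$ is at most $\lambda$. Half of all sets $A$ separate two given elements, so $\rho(y,i)+\rho(y,i')\ge1/2$ for $i\ne i'$. Hence at most one $i\in K$ has $\rho(y,i)<1/4$. By Markov's inequality, decoding to this element has error probability at most $4\lambda$.

Fano's inequality shows that a uniform message on $K$ has mutual information at least $(1-4\lambda)\log|K|-1$ with $Y$. The uniform distribution of $M_J$ is the average of these distributions over $K$. Concavity of mutual information in the input distribution completes the proof. ∎

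Fix $\xi>0$, and let $J^+=\{\ell:\log m_\ell\ge2\xi n\}$. For $\ell\in J^+$ put $r_\ell=\log m_\ell-2\xi n\geq 0$. For $J\subseteq J^+$ put $r_J=\sum_{\ell\in J}r_\ell$. Let $\zeta=2^{k+2}\sqrt\lambda$.

**Lemma 6 (Information about the randomness).** If $n$ is large enough in terms of $W$, $\xi$ and $\lambda$, then for every $J\subseteq J^+$,

$$I(X_J;Y|X_{J^c},M)\ge(1-\zeta)r_J-2.$$

*Proof.* Let $p(y|x_{J^c},i)$ be the output law when the inputs outside $J$ equal $x_{J^c}$ and the transmitters in $J$ encode $i_J$. Define

$$\imath_J=\log\frac{W^n(Y|X)}{p(Y|X_{J^c},M)}.$$

Then $\imath_\emptyset=0$ and $\mathbb E\,\imath_J=I(X_J;Y|X_{J^c},M)$. For nonempty $J\subseteq J^+$, let $E_J$ be the set of triples $(i,x,y)$ such that

$$p(y|x_{J^c\cup U},i)\le2^{r_U}p(y|x_{J^c},i)\qquad\text{for all }U\subseteq J.\tag{7}$$

We will show that

$$\Pr(E_J)\le4\sqrt\lambda.\tag{8}$$

This implies the lemma as follows. Suppose that $r_J-\imath_J>0$ for some $J\subseteq J^+$, and choose $J$ to maximize this difference. Then $J$ is nonempty. Comparing $J$ with $J\setminus U$ gives $\imath_J-\imath_{J\setminus U}\le r_U$, which is (7). A union bound therefore gives $\Pr(\imath_J<r_J)\le\zeta$ for every $J\subseteq J^+$. Moreover, $\Pr(\imath_J\le-t)\le2^{-t}$ for $t\ge0$, so the negative part of $\imath_J$ has mean less than $2$. Hence $\mathbb E\,\imath_J\ge(1-\zeta)r_J-2$.

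To prove (8), fix a nonempty $J\subseteq J^+$. For each $\ell\in J$ and each $i_\ell$, independently sample a list of

$$N_\ell=\lceil2^{r_\ell+\xi n}\rceil\le2m_\ell2^{-\xi n}$$

independent codewords from $Q_{\ell,i_\ell}$. Let $\hat\mu_i$ be the output law when the transmitters in $J$ choose uniformly from their lists and the others use their original encoders. Define the overlap

$$\omega_i=\sum_y\min\{\mu_i(y),\hat\mu_i(y)\}.$$

*Lower bound on the overlap.* Fix $i$, $x_{J^c}$ and $y$. Put

$$\pi=p(y|x_{J^c},i),\qquad\psi(x_J)=W^n(y|x)\,\mathbf 1_{(i,x,y)\in E_J}.$$

Let $\bar\psi\le\pi$ be the mean of $\psi$ under $\prod_{\ell\in J}Q_{\ell,i_\ell}$. Let $\hat\psi$ be its average over the product of the sampled lists, so that $\mathbb E\hat\psi=\bar\psi$.

By (7), $\mathbb E[\psi|X_U]\le2^{r_U}\pi$ for every $U\subseteq J$. Indeed, this conditional mean is at most $p(y|x_{J^c\cup U},i)$, and it vanishes if the inequality for $U$ in (7) fails.

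Consider two terms of $\hat\psi$ whose list indices agree exactly on $U$. They are independent if $U$ is empty. Otherwise their covariance is at most

$$\mathbb E\big[\mathbb E[\psi|X_U]^2\big]\le2^{r_U}\pi^2.$$

Such pairs form a fraction at most $\prod_{\ell\in U}N_\ell^{-1}\le2^{-r_U-\xi n}$ of all pairs. It follows that $\operatorname{Var}\hat\psi\le2^{k-\xi n}\pi^2$.

Both $\mu_i(y)$ and $\hat\mu_i(y)$ are at least the average of $\bar\psi-|\hat\psi-\bar\psi|$ over the encoders' choice of $x_{J^c}$. Summing over $y$ and taking expectations over the lists gives

$$\mathbb E\,\omega_i\ge\Pr(E_J\mid M=i)-2^{(k-\xi n)/2}.\tag{9}$$

*Upper bound on the overlap.* Fix all the lists and fix $i_{J^c}$. Then $\hat\mu_i$ depends only on the tuple of lists assigned to $i_J$. For large $n$, the number of possible tuples is at most

$$\prod_{\ell\in J}|\mathcal X_\ell|^{nN_\ell}\le2^{m_J/2}.$$

Let $g=\lceil\lambda^{-1/2}\rceil$. Divide the values of $i_J$ into groups of $g$ that share the same tuple of lists. A fraction at most $g2^{-m_J/2}$ is left over.

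For each pair of messages in a group, choose a function that distinguishes them. Its decoding set gives a test between the two with errors at most $\lambda$. Let $D_i$ be the set of outputs on which $i$ wins all of its $g-1$ tests. These sets are disjoint within the group, and $\mu_i(D_i^c)\le(g-1)\lambda$.

We have $\omega_i\le\hat\mu_i(D_i)+\mu_i(D_i^c)$, and $\hat\mu_i$ is the same throughout the group. The average overlap in a group is therefore at most $1/g+(g-1)\lambda\le2\sqrt\lambda$. Consequently,

$$2^{-m}\sum_i\omega_i\le2\sqrt\lambda+g2^{-m_J/2}.\tag{10}$$

Since $m_J\ge2^{2\xi n}$, inequalities (9) and (10) imply (8) for large $n$. ∎

*Proof of Theorem 3.* The quantity $I(X_J;Y|X_{J^c},M)=H(Y|X_{J^c},M)-H(Y|X)$ is nondecreasing in $J$. We can therefore bound it from below by applying Lemma 6 to $J\cap J^+$. Together with Lemma 5 and $4\lambda\le\zeta$, inequality (6) gives

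$$nI_J(P)\ge(1-\zeta)\big(\min\{\log S,m_J\}+r_{J\cap J^+}\big)-3.$$

Also, $\sum_{\ell\in J}\log m_\ell\le r_{J\cap J^+}+2k\xi n$. For $\zeta<1$, the left side of (2) is thus at most

$$\frac{nI_J(P)+3}{1-\zeta}+2k\xi n.$$

Take $\xi=\eta/(4k)$. Since $I_J(P)\le\log|\mathcal Y|$, choosing $\lambda$ small and then $n$ large proves (2). The same $P$ serves every $J$. ∎

### C. Proof of Proposition 1

For the lower bound, give each transmitter a slot of $\lfloor n/k\rfloor$ channel uses. By the time-division fact, each slot supports any rate below $C_0$. Each transmitter sends its digest, which has $(1+o(1))\log S$ bits. The receiver applies the maps $g_{A_\ell}$, with $A_\ell$ as in the proof of Theorem 2. It outputs $0$ if any of them returns $\perp$, and otherwise evaluates $f$. This separated code achieves every rate below $C_0/k$.

For the upper bound, take a separated code with small $\lambda$ and a uniform message. For large $m$ we have $\log S\le m_\ell$. Lemma 5 and data processing give

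$$H(V_\ell)\ge I(M_\ell;Y|M_{\{\ell\}^c})\ge(1-4\lambda)\log S-1.$$

The indices are independent. There are at most $|\mathcal Y|^n$ index tuples, because each has a nonempty decoding set. Inequality (6) also holds with $V$ in place of $M$. Fano's inequality therefore gives

$$\sum_{\ell\in J}H(V_\ell)\le nI_J(P)+1+\lambda n\log|\mathcal Y|.$$

Combine the two displays, choose $n$ as in the converse part of Theorem 1, and let $\lambda\to0$. This bounds the rate by $C_{\mathrm{sym}}$.

In Example 1, $C_0=C$ and $C_{\mathrm{sym}}=C/k$. In Example 2, $C_0\ge(\log k)/(ek)$ and $C_{\mathrm{sym}}\le1/k$. ∎

## Appendix

### A. Proof of Lemma 1

Let $\Delta$ be the least power of two with $\Delta\ge(m+2)/\epsilon$, so that $\Delta\le6m/\epsilon$. Put $r=\lceil\log S\rceil+1+2/\epsilon$. For a map $h:\{0,1\}^m\times[\![\Delta]\!]\to\{0,1\}^r$, the digest of $i$ is $(s,h(i,s))$ with $s$ uniform. Let $\Gamma(G)$ be the set of possible digests of elements of $G$.

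Choose $h$ uniformly at random, and fix $G$ with $|G|=t\le2S$. Reveal its $t\Delta$ digests one at a time. Each repeats an earlier one with conditional probability at most $2S\,2^{-r}\le2^{-2/\epsilon}$. The probability of at least $\epsilon t\Delta$ repeats is thus at most $2^{t\Delta}2^{-2t\Delta}$. Since $\sum_{t\ge1}2^{tm-t\Delta}<1$, some $h$ satisfies

$$|\Gamma(G)|\ge(1-\epsilon)\Delta|G|\qquad\text{whenever }|G|\le2S.\tag{11}$$

Fix this $h$. If $A$ is empty, take $g_A\equiv\perp$. Otherwise start with $G=A$. While some $i\notin G$ has more than $2\epsilon\Delta$ of its digests in $\Gamma(G)$, add it to $G$. After $|A|$ additions we would have

$$|\Gamma(G)|<\Delta|A|+(1-2\epsilon)\Delta|A|=(1-\epsilon)\Delta|G|,$$

contrary to (11). The process therefore stops with $|G|<2S$.

By (11) and Hall's theorem, there are disjoint sets $\Gamma_i\subseteq\Gamma(\{i\})$, $i\in G$, each of size $(1-\epsilon)\Delta$. Set $g_A=i$ on $\Gamma_i$ for $i\in A$, and $g_A=\perp$ elsewhere. For $i\in G$, the answer is correct on $\Gamma_i$. For $i\notin G$, it is correct outside $\Gamma(G)$. The error probability is at most $2\epsilon$ in both cases. ∎

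### B. Proof of Lemma 2

Let $\Delta\ge u/\epsilon^2$ be the number of seeds, and put $K=2^v/\epsilon^2$. Choose $\mathrm{Ext}$ uniformly at random. Fix a source $Z$ that is uniform on $K$ strings, and fix a set of seed-output pairs. By Hoeffding's inequality, the probability of this set under $(s,\mathrm{Ext}(Z,s))$ exceeds its uniform measure by more than $\epsilon$ with probability at most $e^{-2\epsilon^2K\Delta}$.

There are at most $2^{uK+\Delta2^v}\le2^{2\epsilon^2K\Delta}$ choices of the source and the set. Hence some $\mathrm{Ext}$ makes $(s,\mathrm{Ext}(Z,s))$ $\epsilon$-close to uniform for all such sources. The same then holds for every source whose point probabilities are at most $1/K$, since it is a mixture of them.

Now order $J$, take $\ell\in J$, and fix the earlier seeds. The earlier outputs have at most $2^{(k-1)v}$ joint values. Those of probability below $\epsilon2^{-(k-1)v}$ have total probability at most $\epsilon$. Given any other value, the point probabilities of $Z_\ell$ are at most $\epsilon^22^{-v}=1/K$, and $s_\ell$ is still uniform and independent of $Z_\ell$.

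Given the earlier pairs, the $\ell$th pair is therefore $2\epsilon$-close to uniform on average. Summing over $\ell\in J$ proves the lemma. ∎

## References

[1] J. Zhu and M. Frey, "Capacity regimes for Boolean function computation via channels," arXiv:2608.10816, 2026. Conference version: arXiv:2601.12640.

[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] R. Ahlswede, "General theory of information transfer: Updated," *Discrete Appl. Math.*, vol. 156, 2008.

[4] Y. He, G. Yu, and J. Zhu, "Task-oriented Boolean function computation: Practical code constructions," arXiv:2610.01228, 2026.

[5] H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh, "Are bitvectors optimal?" *SIAM J. Comput.*, vol. 31, 2002.

[6] Y. Steinberg, "New converses in the theory of identification via channels," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

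[7] J. Rosenberger, A. Ibrahim, C. Deppe, and R. Ferrara, "Deterministic identification over multiple-access channels," arXiv:2306.11705, 2023.

[8] J. Rosenberger, H. Boche, J. A. Cabrera, and C. Deppe, "Function computation and identification over locally homomorphic multiple-access channels," arXiv:2404.14390, 2024.

[9] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[10] N. Karamchandani, U. Niesen, and S. Diggavi, "Computation over mismatched channels," arXiv:1204.5059, 2012.

[11] T. M. Cover, A. El Gamal, and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[12] M. Zimand, "Kolmogorov complexity version of Slepian–Wolf coding," in *Proc. ACM STOC*, 2017.

[13] B. Bauwens and M. Zimand, "Universal almost optimal compression and Slepian–Wolf coding in probabilistic polynomial time," *J. ACM*, vol. 70, 2023.

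[14] A. Wigderson and D. Zuckerman, "Expanders that beat the eigenvalue bound: Explicit construction and applications," *Combinatorica*, vol. 19, 1999.

[15] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[16] S. P. Vadhan, "Pseudorandomness," *Found. Trends Theor. Comput. Sci.*, vol. 7, 2012.
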